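\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof that Contour Integral Sampling from\\ Gaussian Processes is Reliable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contour integral quadrature (CIQ) draws a size $n$ sample from a noisy Gaussian
process (GP) in $O(n^{5/2}\log n)$ time. Stephenson, Allison and Pyzer-Knapp
bounded the numbers of quadrature points and iterations needed for this sample
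to be close to exact in total variation. We give a short proof of their
guarantee, with explicit constants and without quoting any convergence theorem.
It rests on the fact that the quadrature sum is an equally spaced average of a
periodic function with a known Fourier series. The same formula shows that the
original bound on the number of quadrature points omits a factor of order
$\sqrt n$ inside a logarithm. We restore this factor and prove that it is
necessary.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
A synthetic benchmark for GP approximations is useful only if its distribution
can be trusted. The main result of Stephenson, Allison and Pyzer-Knapp
\cite{SAP}, their lemma on the CIQ parameters, supplies such a guarantee. Its
proof has several layers. Pinsker's inequality and a chain rule for the
Kullback--Leibler divergence reduce it to the error bound of Pleiss et al.\
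\cite[Theorem 1]{Pleiss}. That bound relies on the conformal mapping analysis of
Hale, Higham and Trefethen \cite{HHT}, and it is then solved for the parameters
through a sequence of asymptotic expansions. We replace this whole chain,
including the imported theorems, by a direct calculation.

\subsection{Sampling from Gaussian Processes}
Fix $n$ inputs with positive semidefinite kernel matrix $K$, a noise variance
$\sigma_\xi^2>0$ and a weight $\eta\in(0,1)$. The target distribution is
$\N(0,K+\sigma_\xi^2I)$. Put
\[
 A=K+\eta\sigma_\xi^2I,\qquad \tau=\sigma_\xi\sqrt{1-\eta}.
\]
For independent $u\sim\N(0,I)$ and $\xi\sim\N(0,\tau^2I)$, the vector
$y=A^{1/2}u+\xi$ is an exact draw. CIQ approximates the costly term $A^{1/2}u$.
We write $\TV(\hat y,y)=\sup_E|\Pr(\hat y\in E)-\Pr(y\in E)|$ for the total
variation distance and $\norm{\cdot}$ for the Euclidean and spectral norms. As
in \cite{SAP}, arithmetic is exact.

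\subsection{Outline}
Section \ref{sec:ciq} states the guarantee and compares it with the original,
and section \ref{sec:indist} restates it in terms of hypothesis tests. Its whole
proof is in appendices \ref{appx:tv} and \ref{appx:proof}, with definitions in
\ref{appx:summary}. The remaining appendices concern the comparison, sharpness
and preconditioning.

\section{Contour Integral Quadrature (CIQ)}\label{sec:ciq}
The quadrature rule comes from \cite{HHT}, where its connection with Zolotarev's
rational approximation is also noted. It was combined with multi-shift MINRES
(msMINRES) in \cite{Pleiss}. A different sampler, based on a fixed polynomial,
is analysed in \cite{Chewi}; see \cite{ZS} for lower bounds on such samplers and
\cite{CP} for recent bounds on the plain Lanczos method. Those three papers do
not analyse the following algorithm.

Let $[m,M]$, with $0<m<M$, contain the spectrum of $A$, and put $\kappa=M/m$.
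The rule consists of $Q$ positive shifts $t_q$ and weights $w_q$, which depend
only on $m,M,Q$ and are given in \eqref{eq:rule}.

\begin{algorithm}[CIQ sampling \cite{SAP,Pleiss}]\label{alg:ciq}
Choose integers $Q,J\ge1$.
\begin{enumerate}
 \item Draw $u$ and $\xi$ as above.
 \item Run $J$ Lanczos iterations of msMINRES. For each $q\le Q$ this gives the
 minimiser $c_q$ of $\norm{u-(A+t_qI)c}$ over
 $c\in\operatorname{span}\{u,Au,\dots,A^{J-1}u\}$.
 \item Form $\hat f=A\sum_qw_qc_q$.
 \item Return $\hat y=\hat f+\xi$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Main result]\label{lem:main}
Let $0<\eps\le1$ and $0<\delta_Q<\eps\tau$. Algorithm \ref{alg:ciq} achieves
$\TV(\hat y,y)<\eps$ whenever
\begin{equation}\label{eq:QJ}
 Q\ge\frac{\log\kappa+4}{2\pi^2}\log\Big(1+\frac{2\sqrt{\Tr A}}{\delta_Q}\Big),
 \qquad
 J\ge\frac{\sqrt\kappa}{2}\log\frac{\sqrt{nM}}{\eps\tau-\delta_Q}.
\end{equation}
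\end{lemma}

In \cite{SAP}, $n$ is large and the kernel is scaled so that $\Tr K=n$. One can
then take $[m,M]\subseteq[\eta\sigma_\xi^2,\,n+\eta\sigma_\xi^2]$, and
substitution (appendix \ref{appx:compare}) shows that \eqref{eq:QJ} is met with
\begin{equation}\label{eq:orders}
 Q=O\Big(\log\frac{n}{\eta\sigma_\xi^2}\,\log\frac{n}{\delta_Q}\Big),\qquad
 J=O\Big(\frac{\sqrt n}{\sqrt\eta\,\sigma_\xi}
 \log\frac{n}{\sigma_\xi(\eps\sigma_\xi\sqrt{1-\eta}-\delta_Q)}\Big).
\end{equation}
The implied constants are absolute. In particular they do not depend on the
inputs, which may therefore be random.

The bound on $J$ is that of \cite{SAP}, for every $\delta_Q$, and without the
$\log\log$ terms suppressed there. The bound on $Q$ is printed in \cite{SAP} as
\begin{equation}\label{eq:printed}
 Q=O\Big(\log\frac{n}{\eta\sigma_\xi^2}\,\log\frac1{\delta_Q}\Big).
\end{equation}
This follows from \eqref{eq:orders} when $\delta_Q\le n^{-c}$ for any fixed
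$c>0$. Such a choice is always available, because $\delta_Q$ is a free parameter
and lowering it only relaxes the condition on $J$.

For $\delta_Q=n^{-o(1)}$, for instance for fixed $\delta_Q$, we do not obtain
\eqref{eq:printed}, and in that range it is false with a constant independent of
$n$. The quadrature error scales with $\norm{A^{1/2}u}$, which is of order
$\sqrt n$, and this factor is absorbed into an $O(\cdot)$ in the bound that
\cite{SAP} quotes. The next lemma shows that no proof can remove it.

\begin{lemma}[Sharpness]\label{lem:sharp}
Fix $\eta$, $\sigma_\xi$ and $0<a<1/(4\pi^2)$. Let $K$ be the all-ones matrix,
and let $m=\eta\sigma_\xi^2$ and $M=n+\eta\sigma_\xi^2$ be the extreme
eigenvalues of $A$. If $J\ge2$ and $Q\le a(\log n)^2$, then $\TV(\hat y,y)\to1$
as $n\to\infty$.
\end{lemma}

With the other parameters fixed, \eqref{eq:QJ} asks in this example for
$(1+o(1))(\log n)^2/(4\pi^2)$ quadrature points. So even its leading constant is
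optimal.

\subsection{Preconditioning}
The same proof covers preconditioning as in \cite{Pleiss}.

\begin{lemma}\label{lem:precon}
Let $P$ be positive definite, and let the spectrum of $B=P^{-1/2}AP^{-1/2}$ lie
in a positive interval with endpoint ratio $\tilde\kappa>1$. Run steps 2 and 3
with $B$ and this interval, and multiply the result by $P^{1/2}$ before adding
$\xi$. Then $\TV(\hat y,y)<\eps$, provided that $Q$ satisfies \eqref{eq:QJ} with
$\tilde\kappa$ in place of $\kappa$ and
\[
 J\ge\frac{\sqrt{\tilde\kappa}}2
 \log\frac{(\log\tilde\kappa+4)\sqrt{n\norm A}}{\eps\tau-\delta_Q}.
\]
\end{lemma}

Any estimate of $\tilde\kappa$ can be inserted here, including the Nystr\"om
estimates that \cite{SAP} takes from the literature. We do not revisit those
estimates, or the separate result of \cite{SAP} on random Fourier features.

\section{``Indistinguishable'' distributions}\label{sec:indist}
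Suppose an observer is shown $y$ or $\hat y$ according to a fair coin, and
guesses ``approximate'' when the vector lies in a set $E$. The guess is wrong
with probability
\[
 \tfrac12\Pr(y\in E)+\tfrac12\Pr(\hat y\notin E)\ge\tfrac12-\tfrac12\TV(\hat y,y).
\]
Under \eqref{eq:QJ} this exceeds $\frac12-\frac\eps2$ for every $E$. In the
terminology of \cite{SAP}, the two distributions are
$(\eps/2)$-indistinguishable.

\section{Discussion and conclusion}
The guarantee for CIQ follows from the distance between two translated
Gaussians, two textbook identities for $\dn$ and one Chebyshev polynomial. For
fixed accuracy and noise, the running time is $O(n^2J)=O(n^{5/2}\log n)$, as
reported in \cite{SAP}. The working memory $O(Qn)$ is $O(n\log^2n)$, which is
one logarithm more than reported there. The effect of rounding errors is not
addressed.

\appendix

\section{Bounding the total variation distance}\label{appx:tv}
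We keep the idea of \cite{SAP} of conditioning on $u$, but apply it to the total
variation distance directly. The densities of $\N(b,\tau^2I)$ and
$\N(b',\tau^2I)$ cross on the hyperplane bisecting $b$ and $b'$. Their distance
is therefore
\[
 \Pr\Big(|Z|\le\frac{\norm{b-b'}}{2\tau}\Big)\le\frac{\norm{b-b'}}{\sqrt{2\pi}\,\tau},
 \qquad Z\sim\N(0,1).
\]
Given $u$, the vectors $\hat y$ and $y$ have these laws with $b=\hat f$ and
$b'=A^{1/2}u$. Averaging the conditional probabilities of any event over $u$
gives
\begin{equation}\label{eq:tv}
 \TV(\hat y,y)\le\frac{\E\norm{\hat f-A^{1/2}u}}{\sqrt{2\pi}\,\tau}.
\end{equation}
This does not require $\hat f$ to be linear in $u$.

\section{Contour Integral Quadrature}

\subsection{Summary of the CIQ method}\label{appx:summary}
Let $\sn,\cn,\dn$ be the Jacobi functions of modulus $\ell=\sqrt{1-1/\kappa}$.
Their quarter periods are
\[
 L=\int_0^\infty\frac{ds}{\sqrt{(1+s^2)(1+s^2/\kappa)}},\qquad
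 L'=\int_0^\infty\frac{ds}{\sqrt{(1+s^2)(1+\ell^2s^2)}}.
\]
The shifts and weights are, for $1\le q\le Q$,
\begin{equation}\label{eq:rule}
 t_q=m\,\frac{\sn^2v_q}{\cn^2v_q},\qquad
 w_q=\frac{2L\sqrt m}{\pi Q}\,\frac{\dn v_q}{\cn^2v_q},\qquad
 v_q=\frac{(q-\frac12)L}{Q}.
\end{equation}
This is the rule of \cite{HHT,Pleiss,SAP}. It is written there with arguments
$iv_q$ and modulus $\kappa^{-1/2}$, and Jacobi's imaginary transformation
\cite[\S22.6(iv)]{DLMF} turns that form into \eqref{eq:rule}.

Recall that $\sn^2+\cn^2=\dn^2+\ell^2\sn^2=1$, that $0<\dn\le1$ on $\mathbb R$,
and that $\dn$ falls from $1$ to $\kappa^{-1/2}$ on $[0,L]$. Beyond this we use
only the addition formula and the Fourier series of $\dn$
\cite[\S\S22.8, 22.11]{DLMF}: for real $\theta$ and $v$,
\begin{align}
 \dn(\theta+v)+\dn(\theta-v)
 &=\frac{2\dn\theta\,\dn v}{1-\ell^2\sn^2\theta\,\sn^2v}
 =\frac{2\dn\theta\,\dn v}{\cn^2v+\dn^2\theta\,\sn^2v},\label{eq:add}\\
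 \frac{2L}{\pi}\dn v
 &=1+2\sum_{j\ge1}\frac{\cos(j\pi v/L)}{\cosh(j\pi L'/L)}.\label{eq:fourier}
\end{align}

\subsection{Proof of bounds for CIQ parameters (Lemma \ref{lem:main})}\label{appx:proof}
Put $R(x)=\sum_qw_q\sqrt x/(x+t_q)$, and let $r_q=u-(A+t_qI)c_q$ be the
residuals. Substituting $c_q=(A+t_qI)^{-1}(u-r_q)$ into $\hat f$ gives
\begin{equation}\label{eq:split}
 \hat f-A^{1/2}u=\underbrace{A^{1/2}(R(A)-I)u}_{e_Q}
 -\underbrace{\sum_qw_qA(A+t_qI)^{-1}r_q}_{e_J}.
\end{equation}
We show that $\E\norm{e_Q}\le2\delta_Q$ and
$\E\norm{e_J}\le2(\eps\tau-\delta_Q)$. Then \eqref{eq:tv} gives
$\TV(\hat y,y)\le2\eps/\sqrt{2\pi}<\eps$, as required.

\subsubsection{Bounding the number of quadrature points}
Write $x\in[m,M]$ as $x=m/\dn^2\theta$ with $\theta\in[0,L]$. By \eqref{eq:rule}
and \eqref{eq:add},
\begin{equation}\label{eq:term}
 \frac{w_q\sqrt x}{x+t_q}
 =\frac{2L}{\pi Q}\,\frac{\dn\theta\,\dn v_q}{\cn^2v_q+\dn^2\theta\,\sn^2v_q}
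 =\frac{L}{\pi Q}\big[\dn(\theta+v_q)+\dn(\theta-v_q)\big].
\end{equation}
So $R(x)$ is the average of \eqref{eq:fourier} over the $2Q$ points
$\theta\pm v_q$, which are equally spaced over the period $2L$. Averaging
removes every frequency $j$ other than the multiples $j=2Qp$, and leaves
\begin{equation}\label{eq:exact}
 R(x)=1+2\sum_{p\ge1}(-1)^p\,\frac{\cos(2\pi pQ\theta/L)}{\cosh p\beta},
 \qquad\beta=\frac{2\pi QL'}{L}.
\end{equation}
(Equally spaced sums of $\dn$ are classical; see \cite{KS} for their role as
Landen transformations.) At $\theta=0$ and $\theta=L$ the series alternates with
decreasing terms, and in general $1/\cosh p\beta\le2e^{-p\beta}$. Hence
\begin{equation}\label{eq:R}
 R(m)=R(M)<1,\qquad |R(x)-1|\le\frac4{e^\beta-1}\quad\text{on }[m,M].
\end{equation}
The integrand of $L'$ is at least $1/(1+s^2)$, and that of $L$ is at most
$\min(1,\,1/s,\,\sqrt\kappa/s^2)$. So $L'\ge\pi/2$ and
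$L\le2+\frac12\log\kappa$, which gives $\beta\ge2\pi^2Q/(\log\kappa+4)$. By
Cauchy--Schwarz and the condition on $Q$,
\[
 \E\norm{e_Q}\le\norm{A^{1/2}(R(A)-I)}_F\le\frac{4\sqrt{\Tr A}}{e^\beta-1}\le2\delta_Q .
\]

\subsubsection{Bounding the number of msMINRES iterations}
We bound the residuals by the usual Chebyshev argument \cite{Greenbaum}, and sum
them using positivity, as is done for the Lanczos method in
\cite[Theorem 6]{Eshof}. By the definition of $c_q$, we have
$\norm{r_q}\le\norm{h(A)u}$ for every polynomial $h$ of degree at most $J$ with
$h(-t_q)=1$. Take $h$ proportional to $T_J\big(\frac{M+m-2x}{M-m}\big)$, where
$T_J$ is the Chebyshev polynomial. This expression is at most $1$ in absolute
value on $[m,M]$, and at $x=-t_q$ it is at least
\[
 T_J\Big(\frac{\kappa+1}{\kappa-1}\Big)
 \ge\frac12\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^J\ge\frac12e^{2J/\sqrt\kappa}.
\]
Thus $\norm{r_q}\le2e^{-2J/\sqrt\kappa}\norm u$ for all $q$. Since $w_q>0$ and
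$x/(x+t_q)$ increases with $x$, \eqref{eq:R} gives
\[
 \sum_q\norm{w_qA(A+t_qI)^{-1}}\le\sum_q\frac{w_qM}{M+t_q}=\sqrt M\,R(M)\le\sqrt M .
\]
Finally $\E\norm u\le\sqrt n$, so the condition on $J$ yields
\[
 \E\norm{e_J}\le2\sqrt{nM}\,e^{-2J/\sqrt\kappa}\le2(\eps\tau-\delta_Q).
\]
This completes the proof of Lemma \ref{lem:main}.\qed

\subsection{Comparison with the original bounds}\label{appx:compare}
Suppose that $\Tr K=n$, that
$[m,M]\subseteq[\eta\sigma_\xi^2,n+\eta\sigma_\xi^2]$ and that
$n\ge2\max(1,\sigma_\xi)^3$. Then $\zeta=n/(\eta\sigma_\xi^2)\ge2$, and
$\kappa\le2\zeta$, $M\le2n$, $\Tr A\le n^2$ and $n/\delta_Q\ge2$. The bound on
$Q$ in \eqref{eq:orders} follows. For $J$, put
$X=n/(\sigma_\xi(\eps\tau-\delta_Q))$, so that
$X\ge n/\sigma_\xi^2\ge2\max(1,\sigma_\xi)$. Then
$\sqrt{nM}/(\eps\tau-\delta_Q)\le2\sigma_\xi X\le X^2$, so
$J\ge\sqrt{2\zeta}\log X$ suffices.

\begin{proof}[Proof of Lemma \ref{lem:sharp}]
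The matrix $A$ has only two distinct eigenvalues, so for $J\ge2$ all residuals
vanish and $\hat f=A^{1/2}R(A)u$. Let $g=1-R(m)\in(0,1)$. On the
$(n-1)$-dimensional eigenspace of $m$, the projections of $y$ and $\hat y$ are
centred isotropic Gaussians. Their variances are $\sigma_\xi^2$ and
$m(1-g)^2+\tau^2\le\sigma_\xi^2(1-\eta g)$ respectively.

Let $S$ be the squared norm of the projection divided by $(n-1)\sigma_\xi^2$.
Its mean is $1$ for $y$ and at most $1-\eta g$ for $\hat y$, and its variance is
at most $2/(n-1)$ in both cases. Chebyshev's inequality, applied to the event
$S\le1-\eta g/2$ under each law, gives
\[
 \TV(\hat y,y)\ge1-\frac{16}{(n-1)\eta^2g^2}.
\]
It remains to show that $ng^2\to\infty$. Here $\log\kappa=\log n+O(1)$,
$L'\to\pi/2$ and
\[
 L\ge\int_0^\infty\frac{ds}{(1+s)(1+s/\sqrt\kappa)}\ge\tfrac12\log\kappa .
\]
Hence $2\pi^2/(\log\kappa+4)\le\beta\le(2\pi^2a+o(1))\log n$. The lower bound
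makes $1-\sech\beta$ at least a constant times $(\log n)^{-2}$. By the
alternating series \eqref{eq:exact} and $\cosh2\beta\ge\cosh^2\beta$,
\[
 g\ge2(\sech\beta-\sech2\beta)\ge2e^{-\beta}(1-\sech\beta)\ge n^{-2\pi^2a-o(1)}.
\]
Since $2\pi^2a<\frac12$, the claim follows.
\end{proof}

\subsection{Preconditioning}
\begin{proof}[Proof of Lemma \ref{lem:precon}]
The matrix $G=P^{1/2}B^{1/2}$ satisfies $GG^T=A$. So $Gu+\xi$ is an exact draw,
and \eqref{eq:tv} holds with $Gu$ in place of $A^{1/2}u$. With all quadrature
quantities and residuals now referring to $B$, \eqref{eq:split} becomes
\[
 \hat f-Gu=G(R(B)-I)u-G\sum_qw_qB^{1/2}(B+t_qI)^{-1}r_q .
\]
Since $\norm G_F^2=\Tr A$, the first term has expected norm at most $2\delta_Q$,
as before. By \eqref{eq:term} and $0<\dn\le1$, each matrix
$w_qB^{1/2}(B+t_qI)^{-1}$ has norm at most $2L/(\pi Q)\le(\log\tilde\kappa+4)/Q$.
Since $\norm G^2=\norm A$, the second term has expected norm at most
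\[
 2(\log\tilde\kappa+4)\sqrt{n\norm A}\,e^{-2J/\sqrt{\tilde\kappa}}
 \le2(\eps\tau-\delta_Q).\qedhere
\]
\end{proof}

\end{document}
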